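# Necessary and sufficient transport bounds for dynamically consistent risk measures with drift and volatility uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuhrmann, Kupper and Nendel studied penalized worst-case perturbations of a Markovian reference model. They showed that the generator acquires a function of the gradient if the penalty dominates a transport cost, and a function of the Hessian if it dominates a martingale transport cost. We replace both hypotheses by weaker transport bounds and prove converses. If the reference model is merely continuous at time zero, our bounds are equivalent to uniform versions of the two expansions. If it approximates a Lévy process with Lipschitz drift, no martingale constraint is needed. In that case, bounds by two ordinary transport costs and the change of a truncated mean hold if and only if the iterated risk evaluations converge, along subsequences and including at time zero, to value functions of drift and volatility control problems with superlinear cost. The limiting volatility can lie below the reference volatility, which martingale transport excludes. We compute the limit for mean-preserving Wasserstein balls of order $p>2$ and diffusive radius around Lévy marginals.

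## 1. Introduction

A risk evaluation over a short period can account for model error by maximizing over alternative transition laws, each of which is charged a penalty. Composing such evaluations gives a time-consistent risk measure. This paper determines for which penalties the uncertainty that survives in continuous time concerns only drift and volatility.

We use the framework of Fuhrmann, Kupper and Nendel [12]. Over a period of length $h$, the reference model moves from $x$ to $\psi_h(x)+Y_h$, where $Y_h$ has law $\mu_h$. For a penalty $\alpha_h\ge0$ with $\alpha_h(\mu_h)=0$, set
$$
P_hf(x):=\int f(\psi_h(x)+y)\,\mu_h(dy),\qquad I_hf(x):=\sup_{\nu}\Big(\int f(\psi_h(x)+z)\,\nu(dz)-\alpha_h(\nu)\Big).
$$
The main results of [12] assume that, for a nondecreasing superlinear $c\colon[0,\infty)\to\mathbb R$ and all small $h$,
$$
\alpha_h(\nu)\ge\inf_{Y\sim\mu_h,\ Z\sim\nu}\mathbb E\Big[h\,c\Big(\frac{|Z-Y|^k}{kh}\Big)\Big].\tag{P$_k$}
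$$
The infimum runs over all couplings if $k=1$ and over martingale couplings if $k=2$. Along subsequences, $(I_hf-P_hf)/h$ then converges to $g(\nabla f)$ for $k=1$, and to $G(\nabla^2f)$ with nondecreasing $G$ for $k=2$ [12, Theorems 3.4 and 4.4]. Under further conditions on the reference model, the iterates of $I_h$ converge to a control problem in which one either changes the drift or adds volatility [12, Theorem 5.3]. These hypotheses are only sufficient. They allow neither simultaneous drift and volatility uncertainty nor a reference volatility that is too high.

### 1.1. Main results

Call a cost $\lambda_h(\nu)\ge0$ *controlled* if $\alpha_h\ge L\lambda_h-O(h)$ for every $L>0$, and *negligible* if $\alpha_h\ge L\lambda_h-o(h)$ for every $L>0$. Conditions (A), (M), (T) and (D) on the reference model are those of [12] and are recalled in Section 2.

**The exact condition.** Theorem 3.2 assumes only the continuity condition (A). For $k=1,2$, it shows that $(I_hf-P_hf)/h$ has a uniform expansion in the first $k$ derivatives of $f$ if and only if a transport cost $\mathcal D_k(\mu_h,\nu)$ is controlled and becomes negligible after a fixed change of variables that flattens the origin. Here $\mathcal D_1$ is the truncated Wasserstein distance, and $\mathcal D_2$ is the cost of moving both laws to a common third law by approximate martingale steps. The conditions are strictly weaker than (P$_1$) and (P$_2$), and both generator theorems of [12] follow.

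**No martingale constraint.** Under (A), (M) and (T), Theorem 4.1 reduces the second-order condition to ordinary transport. Let $\mathcal T_p$ be the optimal transport cost for $1\wedge|z-y|^p$, and let $M(\nu)$ be a truncated mean. The condition becomes
$$
|M(\nu)-M(\mu_h)|+\mathcal T_2(\mu_h,\nu)\ \text{ is controlled, and }\ \mathcal T_3(\mu_h,\nu)\ \text{ is negligible.}\tag{W}
$$
No uniformity is needed for this converse. An expansion at a single point, for smooth compactly supported functions, already implies (W).

**The dynamic risk measure.** Under (M), (T) and (D), Theorem 5.3 shows that (W) holds exactly when the iterates $I_h^j$, with $jh\to t\ge0$, converge along subsequences to value functions
$$
V_tf(x)=\sup_{\beta,a}\mathbb E\Big[f(X_t^{x,\beta,a})-\int_0^t\ell(\beta_s,a_s)\,ds\Big].
$$
The control consists of an additional drift $\beta$ and the total diffusion matrix $a$. The cost $\ell$ is convex, superlinear and zero at the reference values. Within this framework, a transport bound is therefore forced by the form of the limit.

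Proposition 4.3 computes the Hamiltonian for penalties on displacements of size $\sqrt h$, provided that $Y_h/\sqrt h$ converges in law. Example 4.5 shows that two reference models with the same Brownian limit, perturbed in the same way, can lead to different risk measures.

### 1.2. Related literature

First-order limits of Wasserstein perturbations were obtained in [2, 11] and, for controlled systems, in [13, 17]. The closest work is [12]. Bartl, Eckstein and Kupper [2] ask what happens when the Wasserstein ball is restricted to laws with the reference mean. Example 4.4 answers this for order $p>2$ and radius of order $\sqrt h$. It also shows that, for $p\le2$, no radius gives a nonzero correction of drift or volatility type.

Volatility uncertainty arises as a discrete-time limit in Peng's central limit theorem [19], in its convex version [4], and in [9, 10]. If $\psi_h=\mathrm{id}$ and $\mu_h$ is a diffusive rescaling of one centered law with enough moments, the convergence for the balls in our examples is an instance of [19]. Jiang and Obłój [14] use the same two time scalings in a sensitivity analysis for causal transport. The two parts of (W) play the roles of the moment bound and the Lindeberg condition in the classical theory of triangular arrays.

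The cost $\mathcal D_2$ is a truncated, penalized variant of the three-marginal problem of Bołbotowski and Bouchitté [8]; see also [7]. Their duality requires second moments and equal means. Lemma A.2 adapts their convexification argument to arbitrary laws, at the expense of constants.

General convergence theorems for monotone schemes are given in [1, 3, 5]. For the sufficiency part of Theorem 5.3, we give a direct proof using Krylov's mollification method [15], also used in [6], and Nisio's piecewise constant controls [18].

Section 2 fixes the notation. Sections 3 and 4 characterize the generator expansions, and Section 5 treats the continuous-time limit. The appendix contains two auxiliary lemmas.

## 2. Setup and preliminaries

Let $\mathcal P$ be the set of Borel probability measures on $\mathbb R^d$, let $B_r$ be the closed ball of radius $r$ about $0$, and put $|y|_*:=1\wedge|y|$. We write $\mathrm{Sym}^d$ and $\mathrm{Sym}^d_+$ for the symmetric and the positive semidefinite matrices. Set
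$$
\|f\|_{(k)}:=\max_{0\le j\le k}\|\nabla^jf\|_\infty,\qquad \|\nu-\mu\|_{-k}:=\sup\Big\{\int f\,d(\nu-\mu): f\in C_b^k,\ \|f\|_{(k)}\le1\Big\}.
$$
Convergence of a sequence in the *mixed topology* means bounded and locally uniform convergence. A *modulus* is a nondecreasing function $\varpi\ge0$ with $\varpi(0+)=0$.

Let $\mathcal C:=C_c^\infty+\mathbb R$. Fix $\theta\in C_c^\infty$ with $1_{B_1}\le\theta\le1_{B_2}$, and define
$$
\theta_\delta:=\theta(\cdot/\delta),\qquad \chi(y):=y\theta(y),\qquad q(y):=|y|^2\theta(y)+1-\theta(y),\qquad \Phi(y):=\frac{|y|^2}{1+|y|^2}\,y.
$$
Then $q\in\mathcal C$ and $|y|_*^2\le q(y)\le4|y|_*^2$. By Taylor's formula,
$$
|f(y+u)-f(y)-\langle\nabla f(y),\chi(u)\rangle|\le C\|f\|_{(2)}|u|_*^2.\tag{2.1}
$$

We use the following conditions as $h\downarrow0$.

- **(A)** $\mu_h\to\delta_0$ weakly, and $\psi_h\to\mathrm{id}$ locally uniformly.
- **(M)** $\int|y|_*^2\,\mu_h(dy)+\big|\int_{B_1}y\,\mu_h(dy)\big|=O(h)$.
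- **(T)** $\lim_{R\to\infty}\limsup_{h\downarrow0}\mu_h(B_R^c)/h=0$.
- **(D)** $\psi_h(0)=O(h)$, and there is $\omega\ge0$ such that $\psi_h-\mathrm{id}$ is $\omega h$-Lipschitz for small $h$.

Conditions (M) and (D) imply (A). Throughout, $\alpha_h\colon\mathcal P\to[0,\infty]$ satisfies $\alpha_h(\mu_h)=0$. Estimates are meant for sufficiently small $h$, with constants independent of $h$ and $\nu$. The definitions and the results of Sections 2–4 also apply when $h$ is restricted to a null sequence.

For $u\colon\mathcal P\to\mathbb R$ and $g\in C_b$, let
$$
\mathcal S_h[u]:=\frac1h\sup_{\nu\in\mathcal P}\big(u(\nu)-\alpha_h(\nu)\big),\qquad \Delta_hg(\nu):=\int g\,d(\nu-\mu_h),\qquad J_hg:=\mathcal S_h[\Delta_hg].
$$
The functional $J_h$ is convex, nonnegative and zero on constants, and
$$
\frac{I_hf(x)-P_hf(x)}h=J_h\big(f(\psi_h(x)+\cdot)\big).\tag{2.2}
$$

A family $\lambda_h\colon\mathcal P\to[0,\infty)$ is **controlled** if $\limsup_{h\downarrow0}\mathcal S_h[L\lambda_h]<\infty$ for all $L>0$. It is **negligible** if $\mathcal S_h[L\lambda_h]\to0$ for all $L>0$. Both classes are stable under sums and positive multiples. A controlled family satisfies $\lambda_h\le C(h+\alpha_h)$. A family is negligible if and only if $\lambda_h\le\eta_h(h+\alpha_h)$ for some positive $\eta_h\to0$.

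**Lemma 2.1.** *Let $\lambda_h$ be controlled and $\lambda_h'$ negligible. There are $K\ge0$ and $\varepsilon_h\to0$ with the following property. If $u,v\colon\mathcal P\to\mathbb R$ vanish at $\mu_h$, $|u|\le\lambda_h$ and $|u-v|\le\lambda_h'$, then the suprema defining $\mathcal S_h[u]$ and $\mathcal S_h[v]$ can be restricted to $\{\alpha_h\le Kh\}$, and $|\mathcal S_h[u]-\mathcal S_h[v]|\le\varepsilon_h$.*

*Proof.* Choose $K$ with $2(\lambda_h+\lambda_h')\le\alpha_h+Kh$. Where $\alpha_h>Kh$, both $u-\alpha_h$ and $v-\alpha_h$ are negative, whereas they vanish at $\mu_h$. Where $\alpha_h\le Kh$, we have $|u-v|\le\eta_h(1+K)h$. ∎

## 3. First- and second-order perturbations

For $\mu,\nu\in\mathcal P$, let
$$
\mathcal T_p(\mu,\nu):=\inf_{Y\sim\mu,\,Z\sim\nu}\mathbb E|Z-Y|_*^p,\qquad \mathcal D_1:=\mathcal T_1,
$$
and
$$
\mathcal D_2(\mu,\nu):=\inf\mathbb E\Big[|X-Y|_*^2+|X-Z|_*^2+\big|\mathbb E[\chi(X-Y)\mid Y]\big|+\big|\mathbb E[\chi(X-Z)\mid Z]\big|\Big].
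$$
The last infimum runs over all triples $(Y,X,Z)$ with $Y\sim\mu$ and $Z\sim\nu$. By Lemma A.2, $\mathcal D_k(\mu,\nu)$ and $\|\nu-\mu\|_{-k}$ are comparable up to constants. For $k\in\{1,2\}$, we consider the condition
$$
\mathcal D_k(\mu_h,\nu)\ \text{ is controlled, and }\ \mathcal D_k(\Phi_\#\mu_h,\Phi_\#\nu)\ \text{ is negligible.}\tag{Q$_k$}
$$

Write $j_1f:=\nabla f$ and $j_2f:=(\nabla f,\nabla^2f)$. For $\mathbf m=m\in\mathbb R^d$ if $k=1$, and $\mathbf m=(m,A)\in\mathbb R^d\times\mathrm{Sym}^d$ if $k=2$, put
$$
e_{m}:=\langle m,\chi\rangle,\qquad e_{(m,A)}:=\langle m,\chi\rangle+\tfrac12\langle A\chi,\chi\rangle,\qquad H_h(\mathbf m):=J_he_{\mathbf m}.
$$

We first check that this setting contains that of [12]. There, the expansions are stated in terms of
$$
g_h(m)=\sup_\nu\big(\mathbb E\langle m,D\rangle-\alpha_h(\nu)\big),\qquad G_h(A)=\sup_\nu\big(\tfrac12\mathbb E\langle AD,D\rangle-\alpha_h(\nu)\big).
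$$
Here $\nu$ has finite penalty and $D=Z-Y$ comes from any coupling of finite cost in (P$_k$). The values do not depend on this choice [12, Remarks 3.1 and 4.1].

**Proposition 3.1.** *Conditions (A) and (P$_k$) imply (Q$_k$). Moreover, $H_h(m)-g_h(m)/h\to0$ if $k=1$, and $H_h(m,A)-G_h(A)/h\to0$ if $k=2$, in both cases locally uniformly.*

*Proof.* For $\nu$ with finite penalty, choose an admissible coupling such that $S:=|D|^k/(kh)$ satisfies $h\mathbb Ec(S)\le\alpha_h(\nu)+h$. For $\nu=\mu_h$, take $D=0$. Since $c$ is bounded below and superlinear, for every $\varepsilon>0$ there is $r$ with
$$
h\mathbb E[S1_{\{S>r\}}]\le\varepsilon(h+\alpha_h(\nu)).
$$
Hence $h\mathbb ES$ is controlled. On $\{S\le r\}$ we have $|D|^k\le khr$. By (A), the cost $\lambda_h':=h\mathbb E[S\,(1\wedge(|Y|+|D|))]$ is therefore negligible.

Taylor's formula, together with the martingale property if $k=2$, gives $|\Delta_hg|\le\|g\|_{(k)}h\mathbb ES$. So $\mathcal D_k(\mu_h,\cdot)$ is controlled. If $|\nabla^kg(y)-\nabla^kg(0)|\le K|y|_*$ for all $y$, the same formula gives
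$$
\Big|\Delta_hg-\frac1k\mathbb E\big[\nabla^kg(0)D^{\otimes k}\big]\Big|\le K\lambda_h'.
$$
Apply this to $g=f\circ\Phi$ with $\|f\|_{(k)}\le1$. By Lemma A.1 a), $\nabla^kg(0)=0$ and $K$ can be chosen independently of $f$. This proves (Q$_k$). The choice $g=e_{\mathbf m}$ and Lemma 2.1 give the remaining assertion. ∎

We can now state the first main result.

**Theorem 3.2.** *Assume (A), and let $k\in\{1,2\}$. Then (Q$_k$) holds if and only if both of the following hold.*

*a) For every $L$, we have $\sup_{\|f\|_{(k)}\le L}\|I_hf-P_hf\|_\infty=O(h)$.*

*b) There are real-valued functions $\tilde H_h$ such that, for all $L,R$ and every modulus $\varpi$,*
$$
\sup_{(f,x)}\Big|\frac{I_hf(x)-P_hf(x)}h-\tilde H_h(j_kf(x))\Big|\to0.
$$
*The supremum runs over $x\in B_R$ and $f\in C_b^k$ with $\|f\|_{(k)}\le L$ and $|\nabla^kf(x+y)-\nabla^kf(x)|\le\varpi(|y|)$ for all $y$.*

*In this case one can take $\tilde H_h=H_h$. Every null sequence has a subsequence along which $H_h$ converges locally uniformly to a finite convex function $H\ge0$ with $H(0)=0$. Along this subsequence,*
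$$
\frac{I_hf-P_hf}h\to H(j_kf)\quad\text{in the mixed topology, for every }f\in C_b^k.
$$

*Proof.* Suppose that $g\in C_b^k$ has $g(0)=0$ and $j_kg(0)=0$. For $\delta\le1/2$, Taylor's formula yields
$$
\|\theta_\delta g\|_{(k)}\le C\sup_{B_{2\delta}}|\nabla^kg|,\tag{3.1}
$$
with $C$ independent of $\delta$.

*Sufficiency.* Assertion a) follows from (2.2) and Lemma A.2. For b), fix $L,R,\varpi$ and put $\tau_h:=\sup_{B_R}|\psi_h-\mathrm{id}|$. For an admissible pair $(f,x)$, let
$$
x':=\psi_h(x),\qquad\mathbf m:=j_kf(x),\qquad\mathbf m':=j_kf(x'),\qquad g:=f(x'+\cdot)-f(x')-e_{\mathbf m'}.
$$
Then $g(0)=0$, $j_kg(0)=0$ and $\|g\|_{(k)}\le CL$. Moreover,
$$
\sup_{B_{2\delta}}|\nabla^kg|\le2\varpi(2\delta+\tau_h),\qquad\|e_{\mathbf m'}-e_{\mathbf m}\|_{(k)}\le C(L\tau_h+\varpi(\tau_h)).
$$
Split $g=\theta_\delta g+(1-\theta_\delta)g$. We apply (3.1) to the first term and Lemma A.1 c) to the second. With constants depending on $L$,
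$$
\big|\Delta_h(f(x'+\cdot))-\Delta_he_{\mathbf m}\big|(\nu)\le C\big(\varpi(2\delta+\tau_h)+\tau_h\big)\mathcal D_k(\mu_h,\nu)+C_\delta\mathcal D_k(\Phi_\#\mu_h,\Phi_\#\nu).
$$
Divide by $h+\alpha_h(\nu)$ and take the supremum over $\nu$ and $(f,x)$. Letting $h\downarrow0$ and then $\delta\downarrow0$ shows that the supremum of the left side over $(f,x)$ is negligible. Lemma 2.1 and (2.2) give b) with $\tilde H_h=H_h$.

The functions $H_h$ are convex, nonnegative and zero at $0$. On each ball they are uniformly bounded for small $h$, so they have locally uniformly convergent subsequences. A fixed $f\in C_b^k$ admits one modulus for all $x\in B_R$. The final assertion therefore follows from a) and b).

*Necessity.* Apply a) at $x=0$ to the functions $g(\cdot-\psi_h(0))$. This gives
$$
\mathcal S_h\big[L\|\cdot-\mu_h\|_{-k}\big]=\sup_{\|g\|_{(k)}\le L}J_hg=O(1),
$$
so $\mathcal D_k(\mu_h,\cdot)$ is controlled.

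Taking $f=0$ in b) shows that $\tilde H_h(0)\to0$. Suppose that $\|g\|_{(k)}\le L$ and $g=0$ on $B_\delta$. For small $h$, the function $g(\cdot-\psi_h(0))$ vanishes on $B_{\delta/2}$. It is thus admissible in b) at $x=0$, with $\varpi(r)=2Lr/\delta$. Hence $J_hg\to0$ uniformly over such $g$. In other words,
$$
\lambda_h^\delta:=\sup\{\Delta_hg:\|g\|_{(k)}\le1,\ g=0\text{ on }B_\delta\}
$$
is negligible for every $\delta$.

Finally, let $\|f\|_{(k)}\le1$ and $g:=f\circ\Phi-f(0)$. Then $\|g\|_{(k)}\le C$, $j_kg(0)=0$ and $|\nabla^kg(y)|\le C|y|$. The same splitting and (3.1) give
$$
\|\Phi_\#\nu-\Phi_\#\mu_h\|_{-k}\le C\delta\|\nu-\mu_h\|_{-k}+C_\delta\lambda_h^\delta(\nu).
$$
Since $\delta$ is arbitrary, the left side is negligible. ∎

**Remark 3.3.** The converse uses the uniformity in $f$. A linear transport bound is necessary even without it. Suppose only that $(I_hf-P_hf)(0)=O(h)$ for each $f\in C_b^k$. The closed, convex and symmetric sets
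$$
\{f:(I_h(\pm f)-P_h(\pm f))(0)\le Nh\text{ for all }h<1/N\},\qquad N\in\mathbb N,
$$
then cover $C_b^k$. By Baire's theorem, one of them contains a ball about $0$. Lemma A.2 yields $\mathcal D_k(\mu_h,\nu)\le C(h+\alpha_h(\nu))$.

**Example 3.4** (Drift from rare displacements). Let $d=1$, $\mu_h=\delta_0$ and $\nu_h=(1-\sqrt h)\delta_0+\sqrt h\,\delta_{\sqrt h}$. Let $\alpha_h$ be zero on $\{\mu_h,\nu_h\}$ and infinite elsewhere. Then $\mathcal D_1(\mu_h,\nu_h)=h$ and $\mathcal D_1(\Phi_\#\mu_h,\Phi_\#\nu_h)\le h^2$. So (Q$_1$) holds, with $H(m)=m^+$. Condition (P$_1$) fails, because $(1-\sqrt h)c(0)+\sqrt h\,c(h^{-1/2})\to\infty$ for every superlinear $c$. Example 4.5 separates (Q$_2$) from (P$_2$).

## 4. Second-order perturbations without martingale constraint

In this section we assume (A), (M) and (T). Set
$$
M(\nu):=\int\chi\,d\nu,\qquad\Lambda(\nu):=|M(\nu)|+\int q\,d\nu.
$$
This choice of $M$ completes the definition of (W). Condition (M) says that $\Lambda(\mu_h)=O(h)$, and (2.1) gives
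$$
\Big|\int f\,d\nu-f(0)\Big|\le C\|f\|_{(2)}\Lambda(\nu).\tag{4.1}
$$
Consequently, up to multiplicative constants,
$$
h+\mathcal D_2(\mu_h,\nu)\ \asymp\ h+\Lambda(\nu)\ \asymp\ h+|M(\nu)-M(\mu_h)|+\mathcal T_2(\mu_h,\nu).\tag{4.2}
$$
The first comparison follows from Lemma A.2, (4.1) and testing with $\chi$ and $q$. The second follows from the triangle inequality for $|\cdot|_*$. We shall also use the functions $f_\iota:=q+\langle\iota,\chi\rangle\in\mathcal C$ for $\iota\in\{-1,1\}^d$. They vanish at $0$ and satisfy
$$
\Lambda(\nu)\le\max_\iota\int f_\iota\,d\nu.\tag{4.3}
$$

**Theorem 4.1.** *Under (A), (M) and (T), the following are equivalent.*

*(i) Condition (W) holds.*

*(ii) Condition (Q$_2$) holds, and hence so do all conclusions of Theorem 3.2 for $k=2$.*

*(iii) For every $f\in C_c^\infty$, the difference $(I_hf-P_hf)(0)$ is $O(h)$, and it is $o(h)$ if $f$ is constant near $0$.*

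*Proof.* (i)⇒(ii). By (4.2), $\mathcal D_2(\mu_h,\cdot)$ is controlled. Let $\|f\|_{(2)}\le1$ and $g=f\circ\Phi$. Then $|g|\le1$ and $|\nabla g(y)|\le C|y|_*^2$. For every $\eta\in(0,1)$,
$$
|g(z)-g(y)|\le C\big(|y|_*^2|z-y|_*+|z-y|_*^3\big)\le C\eta|y|_*^2+C\eta^{-2}|z-y|_*^3.
$$
Integrating against couplings and using (M), we get
$$
\mathcal D_2(\Phi_\#\mu_h,\Phi_\#\nu)\le C\eta h+C\eta^{-2}\mathcal T_3(\mu_h,\nu).
$$
Since $\eta$ is arbitrary, the left side is negligible.

(ii)⇒(iii). This follows from Theorem 3.2 and $H_h(0)=0$.

(iii)⇒(i). Adding constants extends (iii) to $\mathcal C$. For $f\in\mathcal C$, estimate (4.1) gives
$$
\big|\Delta_h(f(\psi_h(0)+\cdot))-\Delta_hf\big|\le C_f|\psi_h(0)|(h+\Lambda).\tag{4.4}
$$
Applying (iii) to the functions $2Lf_\iota$ and using (4.3), we find
$$
2L\Lambda\le\alpha_h+C_Lh+C_L|\psi_h(0)|\Lambda.
$$
Since $\psi_h(0)\to0$, the family $\Lambda$ is controlled. By (4.2), this is the first half of (W). Moreover, the right side of (4.4) is now negligible. Lemma 2.1 shows that $J_hf=O(1)$ for $f\in\mathcal C$, and that $J_hf\to0$ if $f$ is also constant near $0$.

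Let $\mathcal G:=\{f\circ\Phi-f(0):\|f\|_{(1)}\le1\}$. By Lemmas A.1 b) and A.2,
$$
\mathcal T_3(\mu_h,\nu)\le C\mathcal D_1(\Phi_\#\mu_h,\Phi_\#\nu)\le C\sup_{g\in\mathcal G}\Delta_hg(\nu).
$$
The functions in $\mathcal G$ are uniformly Lipschitz and satisfy $|g(y)|\le2\wedge|y|^3$.

Fix $L>0$ and $\eta\in(0,1/(2L))$. By (T), choose $R\ge1$ with $\mu_h(B_R^c)\le\eta h$ for small $h$, and put $\zeta:=2(1-\theta_R)$. For small $\delta$, every $g\in\mathcal G$ satisfies $|\theta_\delta g|\le\eta q/2$. The functions $(\theta_R-\theta_\delta)g$ are supported in a fixed annulus and form a relatively compact set in the supremum norm. Hence there are $g_1,\dots,g_N\in C_c^\infty(\mathbb R^d\setminus\{0\})$ such that each $g\in\mathcal G$ satisfies $|g-g_i|\le\eta q+\zeta$ for some $i$. For this $i$,
$$
\Delta_hg\le\Delta_h(g_i+\zeta+\eta q)+2\int(\eta q+\zeta)\,d\mu_h\le\Delta_h(g_i+\zeta+\eta q)+C\eta h.
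$$
Since $J_h$ is convex and $J_h0=0$,
$$
\mathcal S_h\Big[L\sup_{g\in\mathcal G}\Delta_hg\Big]\le\frac12\max_iJ_h\big(2L(g_i+\zeta)\big)+L\eta\,J_hq+CL\eta.
$$
The first term tends to $0$, and $J_hq$ is bounded. Letting $h\downarrow0$ and then $\eta\downarrow0$ shows that $\mathcal T_3(\mu_h,\cdot)$ is negligible. ∎

**Remark 4.2.** Condition (M) cannot be omitted. Let $\mu_h$ and $\nu_h$ be uniform on $\{\pm h^{1/4}\}$ and $\{\pm(h^{1/4}+h^{1/2})\}$. Let $\alpha_h$ be zero on these two laws and infinite elsewhere. Then (W) holds. However, $\Delta_hq(\nu_h)\ge2h^{3/4}$, so (Q$_2$) fails.

We next compute the Hamiltonian for a class of penalties on the displacement. Let $\Gamma(\beta,U)\in[0,\infty]$ depend on $\beta\in\mathbb R^d$ and on the law of a centered random vector $U$. Suppose that
$$
\Gamma(0,0)=0,\qquad\Gamma(\beta,U)\ge c(|\beta|)+\mathbb Ec(|U|^2)
$$
for a nondecreasing superlinear $c\colon[0,\infty)\to\mathbb R$. Define
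$$
\alpha_h(\nu):=h\inf\big\{\Gamma(\beta,U):Y\sim\mu_h,\ \mathbb EU=0,\ Y+h\beta+\sqrt h\,U\sim\nu\big\}.\tag{4.5}
$$
The dependence between $U$ and $Y$ is unrestricted.

**Proposition 4.3.** *Under (A), (M) and (T), the penalty (4.5) satisfies (W). If $Y_h/\sqrt h$ converges in law to $\xi$, then $H_h$ converges locally uniformly to*
$$
H(m,A)=\sup_{\beta,\,(\xi,U)}\Big(\langle m,\beta\rangle+\mathbb E\langle A\xi,U\rangle+\frac12\mathbb E\langle AU,U\rangle-\Gamma(\beta,U)\Big).\tag{4.6}
$$
*The supremum includes all joint laws of $\xi$ and a centered square-integrable $U$.*

*Proof.* Write $D=h\beta+\sqrt h\,U$, and let $\nu$ be the law of $Y+D$. We have $|\chi(y+u)-\chi(y)-u|\le C(|y|_*+|u|)|u|$. Together with $\mathbb EU=0$, the Lipschitz continuity of $\chi$ and (M), this gives
$$
|M(\nu)-M(\mu_h)|+\mathbb E|D|_*^2\le Ch\big(1+|\beta|+\mathbb E|U|^2\big).
$$
The first half of (W) follows from the superlinearity of $c$. For the same reason, the suprema over $(Y,\beta,U)$ that define $\mathcal S_h[L\mathcal T_3(\mu_h,\cdot)]$ and $H_h(m,A)$ can be restricted to $\{\Gamma\le K\}$, with $K$ independent of $h$.

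On this set, $\beta$ is bounded and $|U|^2$ is uniformly integrable. With $\tilde D:=D/\sqrt h=\sqrt h\,\beta+U$, it follows that
$$
\varepsilon_h:=\sup_{\Gamma\le K}\mathbb E\big[|\tilde D|^2\big(1\wedge(|Y|+|D|)\big)\big]\to0.
$$
Since $\mathbb E|D|_*^3\le h\varepsilon_h$, the second half of (W) holds.

Let $e=e_{(m,A)}$ and $\Xi_h:=(\nabla e(Y)-m)/\sqrt h$. By Taylor's formula, uniformly on $\{\Gamma\le K\}$,
$$
\frac1h\mathbb E[e(Y+D)-e(Y)]=\langle m,\beta\rangle+\mathbb E\langle\Xi_h,\tilde D\rangle+\frac12\mathbb E\langle A\tilde D,\tilde D\rangle+O(\varepsilon_h).
$$
By (M), $\Xi_h$ is bounded in $L^2$. It equals $AY/\sqrt h$ on $\{|Y|\le1\}$. Fatou's lemma and (M) give $\xi\in L^2$, so the supremum in (4.6) can also be restricted to $\{\Gamma\le K\}$ for large $K$.

Fix couplings of $Y\sim\mu_h$ and $\xi$ for which $Y/\sqrt h-\xi\to0$ in probability. By gluing, every law of $(Y,U)$ and every law of $(\xi,U)$ extends to a law of $(Y,\xi,U)$ containing this coupling. For $\eta>0$,
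$$
\mathbb E\big[|\Xi_h-A\xi|\,|U|\big]\le\eta\,\mathbb E|U|+C\,\mathbb E\big[|U|^21_{\{|\Xi_h-A\xi|>\eta\}}\big]^{1/2}.
$$
Uniform integrability shows that the left side tends to $0$ uniformly on $\{\Gamma\le K\}$. The two suprema therefore differ by $o(1)$. Pointwise convergence of finite convex functions is locally uniform. ∎

A martingale constraint would remove the term $\mathbb E\langle A\xi,U\rangle$. This term is what allows the volatility to decrease. If $\mu_h$ are the marginals of a Lévy process with Gaussian covariance $\Sigma$, then (M) and (T) hold, and the Lévy–Khintchine formula gives $\xi\sim N(0,\Sigma)$.

**Example 4.4** (Mean-preserving Wasserstein balls). Let $1\le p<\infty$. Let $\alpha_h$ be zero on the laws of $Y+D$ with $Y\sim\mu_h$, $\mathbb ED=0$ and $\|D\|_{L^p}\le r_h$, and infinite elsewhere. Then
$$
\text{(W) holds}\quad\Longleftrightarrow\quad r_h^2=O(h)\ \text{ and }\ r_h^p=o(h).
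$$

For necessity, fix a unit vector $v$ and take $D$ symmetric and independent of $Y$. The choice $D=\pm r_hv$ gives $1\wedge r_h^2\le2\Lambda(\nu)+2\Lambda(\mu_h)=O(h)$. Next let $D=\pm v$ with total probability $r_h^p$, and $D=0$ otherwise. Then $\Delta_h(1-\theta_{1/4})(\nu)=r_h^p(1+o(1))$. This must be $o(h)$, since (W) implies $J_h(1-\theta_{1/4})\to0$.

For sufficiency when $p>2$, the ball is contained in one of radius $r\sqrt h$, and Proposition 4.3 applies with $c(s)=s^{p/2}-r^p$. When $p\le2$, we have $\mathcal T_3\le\mathcal T_2\le r_h^p=o(h)$ on the ball. The bound $|\chi(y+u)-\chi(y)-u|\le C(|u|1_{\{|y|>1/2\}}+|u|^p)$ and Hölder's inequality give
$$
|M(\nu)-M(\mu_h)|\le C\big(r_hh^{1-1/p}+r_h^p\big)=o(h).
$$
Also $|\Delta_he_{(0,A)}|\le C\mathbb E[(|Y|_*+|D|_*)|D|_*]=o(h)$. Thus (W) holds, and $H=0$ in this case.

For $p>2$, $r_h=r\sqrt h$ and Lévy marginals, (4.6) becomes
$$
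H(m,A)=\frac12\sup_{a\in\mathcal K}\operatorname{tr}\big(A(a-\Sigma)\big),\qquad\mathcal K:=\big\{\operatorname{Cov}(\xi+U):\mathbb EU=0,\ \|U\|_{L^p}\le r\big\}.
$$

**Example 4.5** (A two-sided volatility band). Let $d=1$ and $r>0$, and let $\mu_h$ be the law of $\sqrt h\,\xi$, where $\xi$ is symmetric with variance $\sigma^2\in(0,\infty)$. Let $\Gamma$ be zero if $\beta=0$ and $|U|\le r$, and infinite otherwise. In (4.6), the pointwise optimal $U$ can be chosen symmetric, so it is centered. Hence
$$
\tfrac12\sigma^2A+H(m,A)=\tfrac12\big(\overline\sigma^2A^+-\underline\sigma^2A^-\big),\qquad\overline\sigma^2=\mathbb E(|\xi|+r)^2,\quad\underline\sigma^2=\mathbb E\big((|\xi|-r)^+\big)^2.
$$
Since $\underline\sigma<\sigma<\overline\sigma$, the function $H$ is not monotone in $A$. By Proposition 3.1, no penalty satisfying (P$_2$) produces it, and (P$_1$) gives only functions of the gradient. For Gaussian $\xi$, we get $\overline\sigma^2=\sigma^2+2\sqrt{2/\pi}\,\sigma r+r^2$. For $\xi=\pm\sigma$, we get $\overline\sigma^2=(\sigma+r)^2$. The two reference models have the same Brownian limit.

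## 5. Chernoff approximation and control representation

Assume (M), (T) and (D). For small $h$, the operator $I_h$ preserves the bounded lower semicontinuous functions, so its iterates are defined.

Fix a null sequence $(h_n)$ such that $(\psi_{h_n}-\mathrm{id})/h_n\to F$ locally uniformly and
$$
\frac1{h_n}\int\big(f-f(0)\big)\,d\mu_{h_n}\to L_0f(0)\qquad(f\in C_c^2).\tag{5.1}
$$
Here $F$ is $\omega$-Lipschitz and $L_0$ is the generator of a Lévy process with triplet $(b,\Sigma,\Pi)$. Every null sequence has such a subsequence. For $F$ this is the Arzelà–Ascoli theorem, and for (5.1) it is [16, Theorem 3.4].

The convergence (5.1) extends to $C_b^3$ and is uniform on its bounded subsets. Indeed, the functions $\theta_Rf$ from such a subset are relatively compact in $C_b^2$, the functionals are uniformly bounded on $C_b^2$ by (4.1), and (T) handles $(1-\theta_R)f$. It follows that
$$
\frac{P_{h_n}f-f}{h_n}\to\langle F,\nabla f\rangle+L_0f,\tag{5.2}
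$$
uniformly for $x$ in bounded sets and $f$ in bounded subsets of $C_b^3$.

### 5.1. The optimal control problem

Call $\ell\colon\mathbb R^d\times\mathrm{Sym}_+^d\to[0,\infty]$ *admissible* if it is convex and lower semicontinuous, $\ell(0,\Sigma)=0$, and $\ell(\beta,a)/(|\beta|+|a|)\to\infty$ as $|\beta|+|a|\to\infty$. Its Hamiltonian is the finite convex function
$$
H^\ell(m,A):=\sup_{\beta,a}\Big(\langle m,\beta\rangle+\tfrac12\operatorname{tr}\big(A(a-\Sigma)\big)-\ell(\beta,a)\Big).
$$
We set $\mathcal Af:=\langle F,\nabla f\rangle+L_0f+H^\ell(\nabla f,\nabla^2f)$.

Let $W$ be a Brownian motion and $Y^0$ an independent Lévy process with triplet $(b,0,\Pi)$. A control $(\beta,a)$ on $[0,t]$ is progressively measurable for their augmented filtration and has finite *cost* $\mathbb E\int_0^t\ell(\beta_s,a_s)\,ds$. The state and the value function are
$$
dX_s=(F(X_s)+\beta_s)\,ds+\sqrt{a_s}\,dW_s+dY_s^0,\qquad X_0=x,
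$$
$$
V_tf(x):=\sup_{\beta,a}\mathbb E\Big[f(X_t)-\int_0^t\ell(\beta_s,a_s)\,ds\Big].
$$
For $f\in\mathcal C$, the function $\mathcal Af$ is bounded and continuous, and Itô's formula gives
$$
\mathbb Ef(X_t)-f(x)\le\mathbb E\int_0^t\big(\mathcal Af(X_s)+\ell(\beta_s,a_s)\big)\,ds.\tag{5.3}
$$

**Lemma 5.1.** *Let $\ell$ be admissible.*

*a) For $f\in\mathcal C$, we have $(V_tf(0)-f(0))/t\to\mathcal Af(0)$ as $t\downarrow0$.*

*b) For all $K,r\ge0$, there is $\phi\in\mathcal C$ with $0\le\phi\le K$ and $\mathcal A\phi\le1$ such that $\phi=0$ on $B_r$ and $\phi=K$ outside a bounded set.*

*Proof.* a) Constant controls and Dynkin's formula give the lower bound. For the upper bound, apply (5.3) to $2f$. A control of cost $\gamma$ then has payoff at most $f(0)+Ct-\gamma/2$, so only controls of cost $O(t)$ matter. For these, (5.3) applied to $q$ gives $\sup_{s\le t}\mathbb Eq(X_s)=O(t)$. Now use (5.3) for $f$ and the continuity of $\mathcal Af$.

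b) Let $\vartheta\colon\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\phi(x):=K\vartheta(\kappa\log(1+|x|^2))$. For $\kappa\le1$, we have $(1+|x|)|\nabla\phi|+|\nabla^2\phi|\le CK\kappa$. Since $H^\ell$ is continuous and vanishes at $0$, it follows that $\limsup_{\kappa\downarrow0}\|\mathcal A\phi\|_\infty\le K\Pi(B_R^c)$ for every $R\ge1$. Any sufficiently small $\kappa$ works. ∎

### 5.2. Consistent schemes

A *consistent scheme* with step sizes $t_n\to0$ is a sequence of operators
$$
T_nf(x)=\sup_i\big(\mathbb Ef(\Xi_{n,i}(x))-c_{n,i}\big),\qquad\min_ic_{n,i}=0,
$$
where $i$ runs over an arbitrary index set and the $\Xi_{n,i}$ are random maps, such that the following hold.

- **(S1)** There is $\omega'$ with $|\Xi_{n,i}(x+y)-\Xi_{n,i}(x)-y|\le\omega't_n|y|$.
- **(S2)** $(T_nw-w)/t_n\to\mathcal Aw$, uniformly for $x$ in bounded sets and $w$ in bounded subsets of $C_b^3$.

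**Proposition 5.2.** *Let $\ell$ be admissible and $(T_n)$ a consistent scheme. If $k_nt_n\to t\ge0$ and $f_n\to f$ in the mixed topology of $C_b$, then $T_n^{k_n}f_n\to V_tf$ in the mixed topology.*

*Proof.* In Steps 1–4, let $f_n=f$ be bounded and Lipschitz, and put $c_0:=\|f\|_\infty$. The operators $T_n$ are monotone and commute with the addition of constants. Moreover, $|T_n^kf|\le c_0$ and $\|T_n^kf\|_{\rm Lip}\le e^{\omega'kt_n}\|f\|_{\rm Lip}$.

*Step 1: Equicontinuity in time.* Fix $K_0,R,\eta>0$. There is $K\ge2K_0$ such that $|g(y)-g(x)|\le\eta+Kq(y-x)$ whenever $\|g\|_\infty+\|g\|_{\rm Lip}\le K_0$. For such $g$, $x\in B_R$ and large $n$, induction on $k$ gives
$$
|T_n^kg(y)-g(x)|\le\eta+Kq(y-x)+Ckt_n\qquad(y\in\mathbb R^d),\tag{5.4}
$$
where $C$ depends on $K_0,R,\eta$. For $|y-x|\le1$, the induction step uses monotonicity and (S2) for $\pm Kq(\cdot-x)$. For $|y-x|>1$, the bound holds because $K\ge2K_0$.

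This proves the claim for $t=0$. Applied to $g=T_n^jf$, it also shows that $u_n(s,x):=T_n^{\lfloor s/t_n\rfloor}f(x)$ is asymptotically equicontinuous on compact sets. Every subsequence of $(u_n)$ thus has a further subsequence converging locally uniformly to a continuous $u$ with $u(0,\cdot)=f$.

*Step 2: Barriers give upper bounds.* Call $z\in C_b^\infty([0,t+1]\times\mathbb R^d)$ a *barrier* if, for some $R,\lambda>0$,
$$
z(0,\cdot)\ge f,\qquad z(s,x)\ge c_0\ \text{ for }|x|\ge R,\qquad\partial_sz\ge\mathcal Az+\lambda\ \text{ for }|x|\le R.
$$
For large $n$, (S2) gives $T_nz(s,\cdot)\le z(s+t_n,\cdot)$ on $B_R$. Induction yields $T_n^kf\le z(kt_n,\cdot)$ on $\mathbb R^d$ as long as $kt_n\le t+1$.

For a controlled process $X$, let $\tau$ be the minimum of $t$ and its exit time from $B_R$. Then $f(X_t)\le z(t-\tau,X_\tau)$. By Itô's formula, the expectation of the right side is at most $z(t,x)$ plus the cost. Writing $v(x)$ for the infimum of $z(t,x)$ over all barriers, we obtain
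$$
\limsup_nT_n^{k_n}f(x)\le v(x),\qquad V_tf(x)\le v(x).\tag{5.5}
$$

*Step 3: Construction of barriers.* Let $u$ be a subsequential limit from Step 1. For $\varepsilon\in(0,1)$, let $\rho$ be a smooth probability density supported in $(0,\varepsilon)\times B_\varepsilon$. Put
$$
w_n(s,x):=\iint u_n(s+r,x+y)\rho(r,y)\,dr\,dy,
$$
and define $w$ from $u$ in the same way. Using (S1), and moving the supremum over $i$ inside the integral, we get for $s\le t+1$
$$
T_nw_n(s,\cdot)(x)\le\iint T_nu_n(s+r,\cdot)(x+y)\rho(r,y)\,dr\,dy+C_1\varepsilon t_n=w_n(s+t_n,x)+C_1\varepsilon t_n.
$$
The constant $C_1$ does not depend on $\varepsilon$. For fixed $\varepsilon$, all derivatives of $w_n$ converge boundedly and locally uniformly to those of $w$. Hence (S2) gives $\partial_sw\ge\mathcal Aw-C_1\varepsilon$.

Fix $x_0$ and $\lambda\in(0,1)$. Take $\phi$ from Lemma 5.1 b) with $K=2c_0/\lambda$ and $\phi(x_0)=0$, and choose $R$ such that $\phi=K$ for $|x|\ge R$. Set
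$$
z:=(1-\lambda)w+\lambda\phi+(2\lambda+C_1\varepsilon)s+\lambda(c_0+1).
$$
Convexity of $\mathcal A$ gives $\partial_sz\ge\mathcal Az+\lambda$, and $z\ge c_0$ for $|x|\ge R$. For small $\varepsilon$, we have $w(0,\cdot)\ge f-\lambda$ on $B_R$, and hence $z(0,\cdot)\ge f$. So $z$ is a barrier.

Letting $\varepsilon\downarrow0$ and then $\lambda\downarrow0$ gives $v(x_0)\le u(t,x_0)$. Together with (5.5), this shows that $T_n^{k_n}f\to v$ locally uniformly. The limit $v$ does not depend on the scheme.

*Step 4: The limit is $V_tf$.* Let $t>0$. Let $N_h$ be defined like $V_h$, but with constant deterministic controls. We show that $(N_{t/n})$ is a consistent scheme. Gronwall's lemma gives (S1). With $Z_s:=\beta s+\sqrt a\,W_s+Y_s^0$, it also gives
$$
|X_h-x-hF(x)-Z_h|\le Ch\Big(h|F(x)|+\sup_{s\le h}|Z_s|\Big).
$$
Separating the jumps larger than $R\ge1$ shows that
$$
\mathbb E\Big[1\wedge h\sup_{s\le h}|Y_s^0|\Big]\le h\Pi(B_R^c)+C_Rh^{3/2}.
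$$
The left side is therefore $o(h)$. For bounded $x$ and $\|w\|_{(3)}$, replacing $X_h$ by $x+hF(x)+Z_h$ thus changes $\mathbb Ew(X_h)$ by at most $o(h)(1+|\beta|+|a|)$.

The generator $L^{\beta,a}$ of $Z$ satisfies $\|L^{\beta,a}w\|_{(1)}\le C(1+|\beta|+|a|)\|w\|_{(3)}$. By Dynkin's formula, the quotient $(\mathbb Ew(X_h)-w(x))/h$ is bounded by $C(1+|\beta|+|a|)$. It converges to $\langle F,\nabla w\rangle(x)+L^{\beta,a}w(x)$, uniformly for bounded $x$, $\|w\|_{(3)}$, $\beta$ and $a$. Since $\ell$ is superlinear, (S2) follows.

For bounded Lipschitz $g$, the functions $x\mapsto\mathbb Eg(X_h)$ have a common Lipschitz constant for all controls. Nearly optimal constant controls for $N_hg(x)$ can therefore be chosen as a countably valued Borel function of $x$, with bounded cost. Using such controls successively at the times $jt/n$ gives $N_{t/n}^nf\le V_tf$. By Step 3, $v\le V_tf$. Equality follows from (5.5).

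*Step 5: General data.* Let $|f_n|,|f|\le c_0$. Given $\varepsilon,R>0$, there are Lipschitz functions $f^\pm$, bounded by $c_0$, such that $f^+-f^-\le\varepsilon$ on $B_R$ and such that $f$ and all $f_n$ with large $n$ lie between $f^-$ and $f^+$. Only controls of cost at most $2c_0$ matter for $V_tf^\pm$. Given $K$ and $r$, Lemma 5.1 b) and (5.3) provide $R$ with
$$
K\,\mathbb P(|X_t|>R)\le t+2c_0
$$
for all such controls and all $x\in B_r$. Thus $V_tf^+-V_tf^-$ can be made arbitrarily small on $B_r$. Monotonicity completes the proof. ∎

### 5.3. Characterization of the control limit

**Theorem 5.3.** *Assume (M), (T) and (D), and let $(h_n)$ be as above. For an admissible $\ell$, the following are equivalent.*

*(i) Condition (W) holds along $(h_n)$, and $H_{h_n}\to H^\ell$ pointwise on $\mathbb R^d\times\mathrm{Sym}^d$.*

*(ii) $I_{h_n}^{k_n}f_n\to V_tf$ in the mixed topology whenever $k_nh_n\to t\ge0$ and $f_n\to f$ in the mixed topology of $C_b$.*

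*(iii) $I_{h_n}^{k_n}f(0)\to V_tf(0)$ whenever $k_nh_n\to t\ge0$ and $f\in C_c^\infty$.*

*Moreover, (W) holds as $h\downarrow0$ if and only if every null sequence has a subsequence as above for which (ii) holds with some admissible $\ell$.*

*Proof.* (i)⇒(ii). The operators $I_{h_n}$ satisfy (S1) by (D). They satisfy (S2) by (5.2) and Theorems 4.1 and 3.2. Proposition 5.2 applies. The implication (ii)⇒(iii) is immediate.

*Every limit Hamiltonian comes from an admissible cost.* Suppose that (W) holds and $H_{h_n}\to H$. On $\mathbb R^d\times\mathrm{Sym}^d$, define
$$
\ell'(\beta,a):=\sup_{m,A}\Big(\langle m,\beta\rangle+\tfrac12\operatorname{tr}\big(A(a-\Sigma)\big)-H(m,A)\Big).
$$
Since $H$ is finite and $H\ge0=H(0)$, the function $\ell'$ is nonnegative, superlinear and zero at $(0,\Sigma)$.

Let $A$ be negative semidefinite and $f(y):=\frac12\langle Ay,y\rangle\theta_\delta(y)$. Then $I_hf(0)\le0=f(0)$, so $L_0f(0)+H(0,A)\le0$. Letting $\delta\downarrow0$ gives $\frac12\operatorname{tr}(A\Sigma)+H(0,A)\le0$. Hence $\ell'(\beta,a)\ge\frac12\operatorname{tr}(Aa)$ for all such $A$, and $\ell'(\beta,a)=\infty$ unless $a\in\mathrm{Sym}_+^d$. So $\ell'$ is admissible, and $H=H^{\ell'}$ by convex duality.

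(iii)⇒(i). Adding constants extends (iii) to $\mathcal C$. We bound the iterates from below by using the same law in every period. For $h=h_n$ and $\nu\in\mathcal P$, put
$$
Qf(x):=\int f(\psi_h(x)+z)\,\nu(dz),\qquad s:=h+\Lambda(\nu).
$$
For $f\in\mathcal C$, the function $r:=Qf-f$ satisfies
$$
\|r\|_\infty\le C_fs,\qquad|r(x)-r(0)|\le C_fs|x|_*.\tag{5.6}
$$
For the part $Qf-f\circ\psi_h$, this follows from (4.1) applied to translates of $f$ and $\nabla f$. For the part $f\circ\psi_h-f$, it follows from (D), because this function vanishes outside a fixed ball when $h$ is small.

The first bound in (5.6), applied to $q$, gives $Q^jq(0)\le Cjs$. The second bound and Jensen's inequality then give $|Q^jr(0)-r(0)|\le C_fs\sqrt{js}$. We sum over $j<k$ and use $I_h^kf\ge Q^kf-k\alpha_h(\nu)$ to obtain
$$
I_h^kf(0)-f(0)\ge k\big(Qf(0)-f(0)-\alpha_h(\nu)\big)-C_f(ks)^{3/2}.\tag{5.7}
$$

We first show that $\Lambda$ is controlled. Otherwise, along a subsequence, there are $L$ and laws $\nu_n$ such that $\Lambda_n:=\Lambda(\nu_n)$ satisfies
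$$
\alpha_{h_n}(\nu_n)\le L\Lambda_n,\qquad\Lambda_n/h_n\to\infty.
$$
By (4.3), we may assume that $\int f_\iota\,d\nu_n\ge\Lambda_n$ for one fixed $\iota$. For $f:=(L+2)f_\iota$, $\nu=\nu_n$ and large $n$,
$$
Qf(0)-f(0)-\alpha_{h_n}(\nu_n)\ge2\Lambda_n-Ch_n\ge\Lambda_n.
$$
Thus (iii) with $k_n=1$ gives $\Lambda_n\to0$. Now fix $\tau>0$ and take $k_n:=\lceil\tau/\Lambda_n\rceil$. Then $k_nh_n\to0$ and $k_n(h_n+\Lambda_n)\to\tau$. By (iii) and (5.7), $0\ge\tau-C_f\tau^{3/2}$. This is false for small $\tau$.

Next let $f\in\mathcal C$ be arbitrary. Since $\Lambda$ is controlled, (4.1) and Lemma 2.1 restrict the supremum defining $I_{h_n}f(0)$ to laws with $s\le Kh_n$. Taking this supremum in (5.7), with $k_nh_n\to t>0$, yields
$$
V_tf(0)-f(0)\ge t\limsup_n\frac{I_{h_n}f(0)-f(0)}{h_n}-Ct^{3/2}.
$$
Divide by $t$ and let $t\downarrow0$. By Lemma 5.1 a) and (5.2),
$$
0\le\limsup_n\frac{I_{h_n}f(0)-P_{h_n}f(0)}{h_n}\le H^\ell(\nabla f(0),\nabla^2f(0)).
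$$
Since $I_h\ge P_h$ and $H^\ell(0)=0$, condition (iii) of Theorem 4.1 holds. Hence (W) holds along $(h_n)$.

Every subsequential limit of $H_{h_n}$ has the form $H^{\ell'}$ with $\ell'$ admissible. By (i)⇒(ii) along that subsequence, the value functions of $\ell'$ and $\ell$ agree at $x=0$ on $\mathcal C$. Lemma 5.1 a) gives $H^{\ell'}=H^\ell$. By the compactness statement in Theorem 3.2, the whole sequence converges, which proves (i).

For the last assertion, (W) gives convergent subsequences of $H_h$, and their limits come from admissible costs. Conversely, if (W) fails, one of its defining limits fails along a null sequence and along all of its subsequences. None of these subsequences can satisfy (ii). ∎

## Appendix A. Auxiliary results

**Lemma A.1.** *The map $\Phi$ is a smooth homeomorphism of $\mathbb R^d$ with the following properties.*

*a) $|\Phi(y)|\le|y|^3$, $|\nabla\Phi(y)|\le C|y|_*^2$ and $|\nabla^2\Phi(y)|\le C|y|_*$.*

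*b) $|z-y|_*^3\le C|\Phi(z)-\Phi(y)|_*$.*

*c) If $k\le2$ and $g\in C_b^k$ vanishes on $B_\delta$, then $\|g\circ\Phi^{-1}\|_{(k)}\le C_\delta\|g\|_{(k)}$.*

*Proof.* The radial profile $r^3/(1+r^2)$ is an increasing bijection of $[0,\infty)$, and
$$
\nabla\Phi(y)=\frac{|y|^2}{1+|y|^2}\,\mathrm{Id}+\frac{2yy^\top}{(1+|y|^2)^2}\ \ge\ \frac12|y|_*^2\,\mathrm{Id}.
$$
This formula gives a). It also shows that the first two derivatives of $\Phi^{-1}$ are bounded outside each neighborhood of $0$, which gives c). At least half of the segment from $y$ to $z$ lies outside $B_{|z-y|/4}$. Integrating along it gives $\langle\Phi(z)-\Phi(y),z-y\rangle\ge C^{-1}|z-y|^2|z-y|_*^2$, and b) follows. ∎

For $k=2$, the next lemma is the variant of [8, Theorem 1.1] that we need. The insertion of a $C^{1,1}$ function between a semiconvex and a semiconcave function, used in its proof, is known as Ilmanen's lemma.

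**Lemma A.2.** *There is $C$, depending only on $d$ and $\theta$, such that for $k\in\{1,2\}$ and all $\mu,\nu\in\mathcal P$,*
$$
C^{-1}\mathcal D_k(\mu,\nu)\le\|\nu-\mu\|_{-k}\le C\mathcal D_k(\mu,\nu).
$$

*Proof.* For $k=1$, use the Kantorovich–Rubinstein theorem for the metric $|z-y|_*$ and mollify the test functions. For $k=2$, the upper bound follows by applying (2.1) to $f(X)-f(Y)$ and to $f(X)-f(Z)$.

For the lower bound, first let $\mu=\sum_i\mu^i\delta_{y_i}$ and $\nu=\sum_j\nu^j\delta_{z_j}$ have finite support. For vectors $\xi_i,\eta_j\in B_1$, put
$$
a_i(x):=q(x-y_i)+\langle\xi_i,\chi(x-y_i)\rangle,\qquad b_j(x):=q(x-z_j)+\langle\eta_j,\chi(x-z_j)\rangle.
$$
Then $a_i(y_i)=b_j(z_j)=0$, and $\|a_i\|_{(2)},\|b_j\|_{(2)}\le K$ for a constant $K=K(d,\theta)$. We have
$$
\mathcal D_2(\mu,\nu)\le\inf_\gamma\max_{\xi,\eta}\int\big(a_i(x)+b_j(x)\big)\,d\gamma(i,x,j),
$$
where $\gamma$ runs over the finitely supported laws whose $i$- and $j$-marginals are $(\mu^i)$ and $(\nu^j)$. The integral is affine in $\gamma$, and it is affine and continuous in $(\xi,\eta)$, which ranges over a compact convex set. By the minimax theorem, the infimum and the maximum can be interchanged.

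For a maximizing $(\xi,\eta)$, the remaining infimum is a finite transport problem with cost $\inf_x(a_i(x)+b_j(x))$. Linear programming duality gives numbers $u_j,v_i$ with
$$
u_j-v_i\le a_i+b_j\ \text{ on }\mathbb R^d,\qquad0\le\mathcal D_2(\mu,\nu)\le\sum_j\nu^ju_j-\sum_i\mu^iv_i.
$$
After adding a common constant, $\max_ju_j=0$, and then $\min_iv_i\le0$. Therefore
$$
-K\le U:=\max_j(u_j-b_j)\le V:=\min_i(v_i+a_i)\le K.
$$

The function $U+\frac K2|\cdot|^2$ is convex. The function $\tilde V:=V+\frac K2|\cdot|^2$ satisfies
$$
\tilde V(x+e)+\tilde V(x-e)-2\tilde V(x)\le2K|e|^2.
$$
Its convex envelope $g$ satisfies the same inequality, as one sees by shifting all points of a convex combination by $\pm e$. Hence $f:=g-\frac K2|\cdot|^2$ lies between $U$ and $V$, and its second differences are bounded in absolute value by $K|e|^2$. Every mollification of $f$ therefore has $C_b^2$-norm at most $2K$. Since $f(z_j)\ge u_j$ and $f(y_i)\le v_i$,
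$$
\mathcal D_2(\mu,\nu)\le\int f\,d(\nu-\mu)\le2K\|\nu-\mu\|_{-2}.
$$

For general $\mu,\nu$ and $\varepsilon>0$, choose a Borel map $\kappa$ with finite range such that $\int|y-\kappa(y)|_*\,d(\mu+\nu)\le\varepsilon$. Then
$$
\|\kappa_\#\nu-\kappa_\#\mu\|_{-2}\le\|\nu-\mu\|_{-2}+C\varepsilon.
$$
Given a triple $(Y',X,Z')$ for $(\kappa_\#\mu,\kappa_\#\nu)$, draw $Y$ from $\mu(\,\cdot\mid\kappa=Y')$ and $Z$ from $\nu(\,\cdot\mid\kappa=Z')$ using independent randomness. Then $\mathbb E[\chi(X-Y')\mid Y]=\mathbb E[\chi(X-Y')\mid Y']$, and likewise for $Z$. Both $\chi$ and $|\cdot|_*^2$ are Lipschitz for the metric $|z-y|_*$. Hence $\mathcal D_2(\mu,\nu)\le\mathcal D_2(\kappa_\#\mu,\kappa_\#\nu)+C\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
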